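\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Sp}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\last}{\mathit{last}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\Gap}{\mathit{Gap}}
\newcommand{\pr}{{\upharpoonright}}

\begin{document}

\begin{frontmatter}

\title{Timed Specification Theory beyond Quotient:\\ Decomposability and the Continuum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the timed specification theory of Chilton, Kwiatkowska and Wang, quotient synthesises one missing component that observes every action. We study the general problem of modular synthesis in real-valued time: given an architecture and a specification, are there realisable components whose parallel composition refines the specification? The specification is a deterministic, normalised, strongly non-zeno timed I/O automaton. The components need not be finite-state.

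We classify all architectures in which each component is reachable from an external input. If every component observes every action, the answer is always yes. Failing this, if all components read the same external inputs, the problem is $\Pi^0_1$-complete, and it is decidable for specifications with a bounded time horizon. For every other architecture, including the two-stage pipeline, it is complete for $\Sigma^2_1$, the existential level of \emph{third-order} arithmetic. This holds already for acyclic specifications with at most eight actions per run. For each architecture of the last kind, one such specification is decomposable if and only if the continuum hypothesis holds, and the eight-action problem remains undecidable when the components must be timed automata with rational constants.

The hardness over bounded time comes from the freedom to choose output instants. If a time-bounded specification places every output at an integer distance from time $0$ or from an earlier action seen by the issuing component, then the problem is decidable on every architecture, and timed automata suffice as components.
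\end{abstract}

\begin{keyword}
timed automata \sep specification theory \sep realisability \sep quotient \sep distributed synthesis \sep undecidability \sep continuum hypothesis
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A specification theory should let a designer pass from one requirement on a real-time system to separate requirements on its parts. Chilton, Kwiatkowska and Wang~\cite{CKW13} developed such a theory for \emph{realisable} components, i.e.\ those that cannot stop time. It has a substitutive refinement $\sqsubseteq_r$, a parallel composition and a quotient, and it is presented as fully automatable for strongly non-zeno timed I/O automata (TIOAs).

Quotient solves the case of one missing component that observes every action. A design usually has several missing components, each wired to some of the actions only. We call them \emph{holes}, and their wiring an \emph{architecture}. The \emph{decomposition problem} asks, for a specification $\Sp$, whether the holes can be filled so that
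\[
\Sp \;\sqsubseteq_r\; \X_1 \parallel \dots \parallel \X_m .
\]

In synchronous discrete time the corresponding question is well understood. Synthesis is decidable for pipelines~\cite{PR90,KV01} and, more generally, exactly for the architectures without an information fork~\cite{FS05}. Over a bounded horizon it is a finite search on any architecture. In dense time, control under partial observation is undecidable in general~\cite{BDMP03}, but bounding time restores the decidability of language inclusion~\cite{ORW09} and of a form of Church synthesis~\cite{JORW11}. One might therefore expect decomposition to be decidable for pipelines over bounded time, at least when the number of actions is bounded too.

We show that this expectation fails, and we determine the exact degree of the problem for every architecture in which each hole is reachable from an external input. Throughout, $\Sp$ is a deterministic, normalised, strongly non-zeno TIOA. As in~\cite{CKW13}, time is real-valued and components are arbitrary realisable transition systems. There are three cases.

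\begin{enumerate}
\item \emph{Every hole observes every action.} Then every $\Sp$ is decomposable (Proposition~\ref{prop:transparent}).

\item \emph{Some hole misses an action, but all holes read the same external inputs.} Then the problem is $\Pi^0_1$-complete, and it is decidable for time-bounded $\Sp$ (Theorem~\ref{thm:uniform}).

\item \emph{Two holes read different sets of external inputs.} Then the problem is $\Sigma^2_1$-complete, even for acyclic time-bounded $\Sp$ with at most eight actions per run. Seven actions suffice for the two-stage pipeline (Theorem~\ref{thm:split}).
\end{enumerate}

Thus the full observation assumed by quotient is exactly the boundary of decidability. In the third case the problem lies outside the whole analytical hierarchy. There is even a single acyclic automaton that can be split into a two-stage pipeline if and only if the continuum hypothesis (CH) holds. If ZFC is consistent, it can neither prove nor refute that this automaton is decomposable.

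Two further results concern finite implementations. In the third case, the eight-action problem stays undecidable if the components are required to be TIOAs with rational constants (Theorem~\ref{thm:finite}). On the other hand, suppose that a time-bounded $\Sp$ puts each output at an integer distance from time $0$ or from an earlier action seen by its hole. Then decomposability is decidable on every architecture, and TIOAs suffice as components (Theorem~\ref{thm:anchored}).

\paragraph{Outline} Section~\ref{sec:frame} recalls the framework and defines the problem. Section~\ref{sec:games} characterises decomposability by timed strategies. Section~\ref{sec:uniform} treats architectures whose holes read the same inputs, and Section~\ref{sec:split} treats the others. Section~\ref{sec:anchored} gives the decision procedure for anchored outputs. Section~\ref{sec:example} works through a small specification equivalent to CH. Section~\ref{sec:related} compares our results and techniques with earlier ones, and Section~\ref{sec:concl} concludes. Two standard constructions are given in the appendices.

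\section{Timed Specifications and Architectures}
\label{sec:frame}

We recall from~\cite{CKW13} the definitions that we need. Our proofs do not depend on the theorems of that paper.

\subsection{Specifications and Refinement}

A TIOA is a timed automaton~\cite{AD94} whose actions are split into inputs and outputs, and whose locations each carry an \emph{invariant} and a \emph{co-invariant}. Clock constraints are Boolean combinations of $x \bowtie d$ and $x-y \bowtie d$, where $d \in \NN$ unless rational constants are mentioned.

The semantics is a timed I/O transition system (TIOTS) with \emph{plain} states and an error state $\bot$, which has a self-loop for every action and delay. A disabled input violates the assumptions and leads to $\bot$. So does a delay that breaks the co-invariant while the invariant still holds. A disabled output, or any other delay that breaks the invariant, violates the guarantees and cannot be executed. In the completed systems of~\cite{CKW13}, such a step leads to the timestop state $\top$.

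\paragraph{Specifications} A \emph{specification} is a time-additive TIOTS, not necessarily given by an automaton, whose reachable part has three properties:
\begin{itemize}
\item It does not contain $\top$, and each state accepts each input, possibly by moving to $\bot$.
\item It has no \emph{semi-$\top$} state. That is, if some delay is disabled at a state, then an output is enabled at that state or at one of its time successors.
\item No execution through plain states has infinitely many actions in finite time.
\end{itemize}

Parallel composition $\parallel$ synchronises on delays and shared actions, interleaves the other actions, and enters $\bot$ as soon as one operand does. An \emph{environment} of $\Sp$ is a specification $\En$ with the inputs and outputs of $\Sp$ exchanged. We write $\Sp \sqsubseteq_r \X$ if, for every environment $\En$ of $\Sp$ such that $\Sp \parallel \En$ cannot reach $\bot$, neither can $\X \parallel \En$.

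\paragraph{Notation} We use absolute timestamps. A \emph{word} is a finite sequence $w=(a_1,t_1)\cdots(a_n,t_n)$ with $0\le t_1\le\dots\le t_n$. We put $t_0=0$ and $\last(w)=t_n$, and write $w\pr B$ for the projection of $w$ onto a set $B$ of actions. A \emph{trace} is a pair $(w,T)$ with $T\ge \last(w)$, and $w$ itself stands for $(w,\last(w))$. The \emph{prefixes} of $(w,T)$ are the traces $(v,T')$ such that $v$ is a prefix of $w$ and $T'$ is at most the time of the next action of $w$, or at most $T$ if $v=w$. The \emph{phase} of an instant is its fractional part, and $\JJ$ is the real interval $(0,1)$.

In a deterministic specification each trace has one of three \emph{statuses}. It is \emph{plain} if it leads to a plain state, an \emph{error} if it leads to $\bot$, and \emph{forbidden} if it cannot be executed. Plain traces are closed under prefixes, and the other two classes under extensions.

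\begin{definition}[Instance]
An \emph{instance} is a deterministic TIOA $\Sp$ with a plain initial state, given with a \emph{rate bound} $k\in\NN$, such that:
\begin{itemize}
\item[(I1)] Appending an input to a plain trace never makes it forbidden, and appending an output never makes it an error.
\item[(I2)] If $(w,T)$ is plain and some $(w,T')$ is forbidden (resp.\ an error), then $w(a,t)$ is plain for some output (resp.\ input) $a$ and some $t\ge T$.
\item[(I3)] No plain trace has more than $k$ actions in a closed interval of length~$1$.
\end{itemize}
\end{definition}

In the terminology of~\cite{CKW13}, $\Sp$ is a normalised, strongly non-zeno specification. The conditions can be checked by region constructions, and we treat them as a promise.

A deterministic specification has \emph{horizon} $N\in\NN$ if no plain trace has an action after time $N$, and $(w,T)$ is plain for all $T\ge N$ whenever $(w,N)$ is. An instance given with a horizon is \emph{bounded}.

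A forbidden trace is \emph{critical} if it arises from a plain trace by one delay or one output. By (I1), every forbidden trace has a critical prefix. By (I3), a plain trace ending by time $n\in\NN$ has at most $k(n+1)$ actions, and a critical one has at most one more.

\subsection{Architectures}

\begin{definition}[Architecture]
An \emph{architecture} consists of a finite set $I$ of \emph{external inputs} and of \emph{holes} $(I_j,O_j)$ for $j=1,\dots,m$, where $m\ge1$. The sets $O_j$ are finite, non-empty, pairwise disjoint and disjoint from $I$. Writing $O=\bigcup_j O_j$ and $A=I\cup O$, we require $I_j\subseteq A\setminus O_j$.

Put $A_j=I_j\cup O_j$ and $E_j=I\cap I_j$, and draw an edge $i\to j$ when $O_i\cap I_j\ne\emptyset$. We further require every hole to be reachable, by zero or more edges, from a hole $i$ with $E_i\neq\emptyset$.
\end{definition}

An architecture is \emph{transparent} if $A_j=A$ for all $j$. It is \emph{uniform} if $E_1=\dots=E_m$, and \emph{split} otherwise. For example, in the two-stage pipeline hole~$1$ reads the external input $e$ and writes $a$, while hole~$2$ reads $a$ and writes $b$. This architecture is split.

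\begin{definition}[Decomposability]
An instance $\Sp$ with inputs $I$ and outputs $O$ is \emph{decomposable} if there are specifications $\X_j$ with inputs $I_j$ and outputs $O_j$ such that $\Sp\sqsubseteq_r \X_1\parallel\dots\parallel\X_m$.
\end{definition}

External inputs that no hole reads are ignored by the composition. In each decision problem the architecture is fixed and the instance is the input. Completeness refers to computable many-one reductions.

\subsection{Symmetries of Time}

For an integer $q\ge1$, a \emph{$q$-automorphism} is an increasing bijection $\theta$ of $\RR$ with $\theta(0)=0$ and $\theta(x+1/q)=\theta(x)+1/q$ (cf.~\cite{BL12}). An \emph{automorphism} is a $1$-automorphism. These maps act on words and traces through their timestamps. We use three familiar facts about regions.

\begin{itemize}
\item Two tuples of reals lie in the same orbit under $q$-automorphisms iff they satisfy the same constraints $x\bowtie d$ and $x-y\bowtie d$ with $d\in\frac1q\mathbb{Z}$. So tuples of bounded length and magnitude form finitely many orbits.
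\item The status of a trace in an instance is invariant under automorphisms.
\item For a fixed sequence of actions, that status is effectively definable in the structure $(\RR,<,+,1)$, whose first-order theory is decidable.
\end{itemize}

The following converse lets us describe automata by their traces. It is proved in~\ref{app:tioa}.

\begin{lemma}
\label{lem:rep}
Suppose a deterministic specification has a plain initial state, a horizon, a bound on the number of actions in plain traces, and statuses invariant under $q$-automorphisms. Then some deterministic acyclic TIOA with constants in $\frac1q\NN$ gives every trace the same status. It is computable from first-order definitions of the statuses in $(\RR,<,+,1)$ and the bounds.
\end{lemma}

\section{Timed I/O Games and Decomposition}
\label{sec:games}

We follow the game rules of~\cite{CKW13}. Each player proposes its next output together with its time, the earliest proposal prevails, and an adversarial coin resolves ties.

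\paragraph{Strategies} A \emph{strategy} $\sigma_j$ for hole $j$ maps each word $h$ over $A_j$ to a \emph{move}. A move is either a pair $(a,t)$ with $a\in O_j$ and $t\ge\last(h)$, or $\infty$. Its \emph{time} is $t$ or $\infty$ respectively. A \emph{profile} $\sigma$ has one strategy per hole. We identify it with its set of \emph{entries}, the tuples $(j,h,a,t)$ with $\sigma_j(h)=(a,t)$. It is \emph{$q$-invariant} if this set is invariant under $q$-automorphisms.

A trace $(w,T)$ is \emph{consistent} with $\sigma_j$ if:
\begin{itemize}
\item for each prefix $v(c,t)$ of $w$, the move $\sigma_j(v\pr A_j)$ has time at least $t$, and equals $(c,t)$ if $c\in O_j$;
\item the move $\sigma_j(w\pr A_j)$ has time at least $T$.
\end{itemize}
An \emph{outcome} of $\sigma$ is a trace over $A$ consistent with every $\sigma_j$. Outcomes cover all behaviours of the environment and the coin, and they are closed under prefixes. The profile is \emph{winning} for $\Sp$ if no outcome is forbidden or, equivalently, no outcome is critical.

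\begin{lemma}
\label{lem:strat}
An instance $\Sp$ is decomposable iff it has a winning profile. If $\Sp$ has horizon $N$ and a $q$-invariant winning profile whose entries have times at most $N$, then the components can be taken to be deterministic acyclic TIOAs with constants in $\frac1q\NN$.
\end{lemma}

\begin{proof}
Suppose $\Sp\sqsubseteq_r\X$, where $\X=\X_1\parallel\dots\parallel\X_m$. We define $\sigma_j(h)$ together with a state $s(h)$ of $\X_j$ reached by $h$, starting with the initial state for the empty word.

If $s(h)$ is plain and some output $a$ is enabled after some delay $d\ge0$, fix such a choice. Let $\sigma_j(h)=(a,\last(h)+d)$, and let $s(h\,\sigma_j(h))$ be a resulting state. Otherwise let $\sigma_j(h)=\infty$. In that case all delays are enabled at $s(h)$, as there is no semi-$\top$. In both cases, for an input $c$ and an instant $t$ between $\last(h)$ and the time of the move, time additivity and input acceptance supply a state $s(h(c,t))$. On all remaining words let $\sigma_j$ be $\infty$.

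Each $\X_j$ can execute the projection of any outcome. Splitting delays by time additivity, we see that $\X$ can execute every outcome, possibly ending in $\bot$.

Let $\Sp^\neg$ be the mirror of $\Sp$, which exchanges inputs with outputs and errors with forbidden traces. By (I1)--(I3) it is an environment of $\Sp$. The system $\Sp\parallel\Sp^\neg$ cannot reach $\bot$, since an error of either operand is forbidden in the other. A forbidden outcome would lead $\X\parallel\Sp^\neg$ to $\bot$. Hence $\sigma$ is winning.

Conversely, let $\sigma$ be winning. The plain states of $\X_j$ are the traces over $A_j$ that are consistent with $\sigma_j$ and obey the rate bound. Its transitions append any input, the planned output when it is due, or a delay not passing the planned time. An action that breaks the rate bound leads to $\bot$. This is a deterministic specification.

Suppose $\X\parallel\En$ first reaches $\bot$ on the trace $\tau$. Then $\tau$ is an outcome, so $\Sp$ can execute it. Either $\En$ reaches $\bot$ on $\tau$, or $\tau$ breaks the rate bound and is therefore an error of $\Sp$. In both cases $\Sp\parallel\En$ reaches $\bot$. Hence $\Sp\sqsubseteq_r\X$.

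For the last claim, let $\X_j$ also enter $\bot$ on any action after time $N$. A trace with such an action is not plain in $\Sp$, so the argument is unchanged. Now $\X_j$ has horizon $N+1$, and Lemma~\ref{lem:rep} applies to it.
\end{proof}

A winning profile can neither withhold a due output nor block a permitted input. Also, only its \emph{used} entries matter. These are the entries $(j,v\pr A_j,a,t)$ such that $v(a,t)$ is a plain outcome with $a\in O_j$.

\begin{lemma}
\label{lem:progress}
Let $\sigma$ be winning, and let the word $w$ be a plain outcome.
\begin{itemize}
\item[(a)] If some $(w,T)$ is forbidden, then $w(a,t)$ is a plain outcome for some output $a$ and some $t$.
\item[(b)] Let $c$ be an input with $w(c,t)$ plain. If no $w(a,t')$ with $a\in O$ and $t'<t$ is plain, then $w(c,t)$ is an outcome.
\item[(c)] The used entries of $\sigma$ form a winning profile.
\end{itemize}
\end{lemma}

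\begin{proof}
If $(a,t')$ is an earliest finite move among the $\sigma_j(w\pr A_j)$, then $w(a,t')$ is an outcome. By (I1),
\begin{equation}
\label{eq:earliest}
w(a,t') \text{ is a plain outcome, unless } (w,t') \text{ is an error.}
\end{equation}

In (a) some move is finite, for otherwise $(w,T)$ would be an outcome. No delay after $w$ is an error, since a long delay would then be both an error and forbidden. So (\ref{eq:earliest}) applies. In (b), a move earlier than $t$ would contradict (\ref{eq:earliest}).

For (c), let $\sigma'$ consist of the used entries and suppose $\tau$ is a critical outcome of $\sigma'$. We show step by step that $\tau$ is an outcome of $\sigma$, which is a contradiction. Let the word $w$ be a prefix of $\tau$ and a plain outcome of $\sigma$. Let $t$ be the time of the next action of $\tau$, or its end time if there is none. Suppose the earliest move $(a,t')$ of $\sigma$ after $w$ has $t'<t$. The trace $(w,t')$ is a prefix of $\tau$, so it is not an error. By (\ref{eq:earliest}) the move is used, which is impossible because $\tau$ is an outcome of $\sigma'$. So no move of $\sigma$ is earlier than $t$. Since $\sigma'\subseteq\sigma$, the next step of $\tau$ is consistent with $\sigma$.
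\end{proof}

\begin{lemma}
\label{lem:horizon}
Let $\Sp$ have horizon $N$. A profile whose entries have times at most $N$ is winning if it has no critical outcome ending by time $N$.
\end{lemma}

\begin{proof}
A critical outcome $(w,T)$ with $T>N$ cannot end with an output. So $w$ is plain and $\last(w)\le N$. By the definition of a horizon, $(w,N)$ is not plain. Hence it is a critical outcome.
\end{proof}

When nothing is hidden, the realisability of $\Sp$ is all that is needed.

\begin{proposition}
\label{prop:transparent}
On a transparent architecture every instance is decomposable.
\end{proposition}

\begin{proof}
For each plain word $w$ after which some delay is forbidden, use (I2) to choose an output with $w(a,t)$ plain. Give the move $(a,t)$ to the owner of $a$, and let all other moves be $\infty$. After a plain word, any output of this profile is plain, and no forbidden delay is consistent with it. So there is no critical outcome.
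\end{proof}

\section{Uniform Architectures}
\label{sec:uniform}

In this section all holes read the same set $E$ of external inputs. By the reachability requirement, $E$ is non-empty. The holes may still know different things, since they may miss each other's outputs and hence the decisions of the coin. However, given the inputs in $E$ and a time bound, there are only finitely many possibilities for what they have seen.

\subsection{The Coordinator Game}

We let one \emph{coordinator}, who sees only $E$, choose the entries of all holes. A \emph{node} is a pair $(u,n)$, where $u$ is a word over $E$ and $n\ge\last(u)$ is a natural number. The nodes form a tree with root $(\epsilon,0)$. The children of $(u,n)$ are $(u,n+1)$ and all $(u(e,t),n)$ with $e\in E$, $t\ge\last(u)$ and $\lceil t\rceil=n$. An entry $(j,h,a,t)$ \emph{belongs to} the node $(h\pr E,\lceil t\rceil)$.

\begin{lemma}
\label{lem:local}
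Let $w\pr E=u$ and $T\le n$. Whether $(w,T)$ is an outcome of a profile depends only on the entries belonging to nodes on the path from the root to $(u,n)$.
\end{lemma}

\begin{proof}
Each consistency condition concerns a prefix $v$ of $w$, the move $\sigma_j(v\pr A_j)$, and an instant $t$, which is the time of the next action or $T$. It treats a move later than $t$ in the same way as $\infty$. Since $E\subseteq A_j$, a move no later than $t$ belongs to a node $(v\pr E,n')$ with $n'\le\lceil t\rceil$. Now $t$ is at most the time of the next $E$-action after $v$, and at most $n$. So this node is on the path.
\end{proof}

\paragraph{Game rules} The environment walks down the tree from the root, one node per round. At the node $(u,n)$ the coordinator adds at most
\[
B(n)=m\,(m+2)^{k(n+1)}
\]
entries belonging to that node to an initially empty profile. It may never have two entries for one pair $(j,h)$. It \emph{loses} at $(u,n)$ if the resulting profile has a critical outcome $(w,T)$ with $w\pr E=u$ and $T\le n$.

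\begin{lemma}
\label{lem:coord}
An instance has a winning profile iff the coordinator can avoid losing forever.
\end{lemma}

\begin{proof}
A strategy of the coordinator assigns a set of entries to each node. Their union is a profile, because all entries for one pair $(j,h)$ belong to nodes on one branch. If this profile has a critical outcome $(w,T)$, then by Lemma~\ref{lem:local} the coordinator loses at $(w\pr E,\lceil T\rceil)$.

Conversely, let $\sigma$ be winning, and let the coordinator play the used entries of $\sigma$ belonging to the current node. By Lemmas~\ref{lem:progress}(c) and~\ref{lem:local} it never loses. It remains to count these entries.

A used entry at $(u,n)$ is determined by $j$ and $v\pr A_j$, for a plain outcome $v$ with $v\pr E=u$ and $\last(v)\le n$. So $v$ has at most $k(n+1)$ actions. Delete from $v$ the inputs outside $E$, which no hole sees. Each remaining action, with its timestamp, is either the next letter of $u$ or the current move of one of the $m$ holes. This leaves at most $(m+2)^{k(n+1)}$ words.
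\end{proof}

\begin{proposition}
\label{prop:upper}
On a uniform architecture decomposability is in $\Pi^0_1$. For bounded instances it is decidable.
\end{proposition}

\begin{proof}
A position after $r$ rounds consists of finite data and a tuple of reals in $[0,r]$, both of computably bounded size. The losing condition concerns traces with boundedly many actions. So the statement that the coordinator can survive $r$ rounds is a sentence about $(\RR,<,+,1)$, and is decidable.

The rules are invariant under automorphisms. Hence the positions from which the coordinator can survive $r$ more rounds form a union of orbits. Call a position \emph{safe} if it has this property for every $r$. After any step of the environment from a safe position, the coordinator's replies fall into finitely many orbits. One orbit serves for infinitely many $r$, and so it is safe. The same argument applies to the first move. Thus the coordinator can survive forever iff it can survive $r$ rounds for every $r$, which is a $\Pi^0_1$ condition.

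Now let $N$ be a horizon. Restrict the game to the nodes with $n\le N$ and $|u|\le k(N+1)$. This subtree has finite depth, so the restricted game is decidable. The subtree contains $(w\pr E,\lceil T\rceil)$ for each critical $(w,T)$ with $T\le N$. By the proof of Lemma~\ref{lem:coord} together with Lemma~\ref{lem:horizon}, the coordinator survives the restricted game iff there is a winning profile.
\end{proof}

\subsection{Hidden Phases}

We now show that a single hidden action makes the unbounded problem undecidable, despite the rate bound. Repeated at integer intervals, the hidden action keeps a phase in the clocks of the specification indefinitely.

Let $\mathcal{T}$ be a finite set of Wang tiles. Whether $\mathcal{T}$ tiles the plane is $\Pi^0_1$-complete, and it does so iff it tiles arbitrarily large squares~\cite{Berger66,BGG97}.

A \emph{cell} consists of a tile, a Boolean flag and a phase in $\JJ$. Consider an infinite sequence of cells, numbered from $0$, with phases $d_0,d_1,\dots$. We cut it into \emph{rows} after each flagged cell. It is \emph{locally correct} if cell $0$ is flagged and consecutive tiles in a row match horizontally. It passes the \emph{audit of cell $g$} if the row following that of $g$ satisfies two conditions.
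\begin{itemize}
\item[(A1)] If $g$ is first in its row, then the first cell of the following row has phase $d_g$.
\item[(A2)] Let $n$ be any cell of the following row with $d_n=d_g$. Then $n$ is unflagged and its tile fits on top of that of $g$. Moreover, $d_{n+1}=d_{g+1}$ if $g$ is unflagged, and $n+1$ is flagged if $g$ is flagged.
\end{itemize}

\begin{lemma}
\label{lem:tiles}
$\mathcal{T}$ tiles the plane iff some locally correct sequence passes all audits.
\end{lemma}

\begin{proof}
Given a tiling, list the triangle $\{(x,r): 1\le x\le r\}$ row by row. Flag the last cell of each row and give column $x$ the phase $1/(x+1)$. All conditions hold.

Conversely, row $1$ has one cell. Suppose row $r$ has $r$ cells. By (A1), (A2) and induction on $x\le r$, the $x$-th cell of row $r+1$ exists, is unflagged, has the phase of the $x$-th cell of row $r$, and fits on top of it. By (A2) the next cell is flagged. So the sequence tiles the triangle, which contains arbitrarily large squares.
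\end{proof}

\paragraph{The instance} Let the architecture be uniform but not transparent. Fix a hole $j$, an action $c\notin A_j$, an output $b\in O_j$ and an input $e\in E$. Either $c$ is an external input, or it is an output of a hole $i\ne j$.

Number the pairs (tile, flag) as $0,\dots,p-1$, and put $K=p+6$. The instance $\Sp_\mathcal{T}$ runs in \emph{frames} of length $K$. Frame $n$ has the following steps, with times measured from its start.

\begin{enumerate}
\item \emph{Secret bit.} If $c$ is an input, it may occur once at time $1$, and $\beta_n=1$ iff it does. If $c$ is an output, it must occur once at time $1$. In that case $e$ may also occur once at time $1$, and $\beta_n=1$ iff $e$ precedes $c$. Let $g$ be the first frame with $\beta_g=1$, if there has been one.

\item \emph{Echoes.} If $n>g$, then $c$ must occur at time $2+d_g$. If $n>g+1$, then $c$ must also occur at time $3+d_{g+1}$.

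\item \emph{Cell or resignation.} The output $b$ must occur in one of two ways. It may occur at time $4+\lambda+d$, with $\lambda\in\{0,\dots,p-1\}$ and $d\in\JJ$. This writes $(\lambda,d)$ as cell $n$, and is allowed unless that cell violates local correctness or the audit of $g$. Alternatively, it may occur at time $p+4+\beta_n$. This is a \emph{resignation}, after which time passes freely and no action is enabled.

\item \emph{End of frame.} After a cell has been written, $b$ must occur at time $K$.
\end{enumerate}

All other actions are disabled. Deadlines for outputs are invariants, and deadlines for inputs are co-invariants.

This is a deterministic TIOA with three clocks. One clock measures the time within the frame. The second is reset when cell $g$ is written and at each echo of $d_g$. The third does the same for cell $g+1$. An echo is due when its clock reaches an integer determined by the finite control. A new cell has phase $d_g$ or $d_{g+1}$ iff the corresponding clock shows one of the integers $0,\dots,K$. The rest of the audit needs only finite memory.

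Condition (I1) holds by construction, and (I3) holds because a frame has at most six actions. Each deadline can be met by the action required, using resignation in step~3. So (I2) holds as well.

\begin{lemma}
\label{lem:hidden}
$\Sp_\mathcal{T}$ has a winning profile iff $\mathcal{T}$ tiles the plane.
\end{lemma}

\begin{proof}
Given a tiling, hole $j$ writes a fixed sequence from Lemma~\ref{lem:tiles} and ends each frame on time. If $c\in O_i$, then hole $i$ fires $c$ at time $1$ of each frame. It sees both $e$ and $c$, so it learns $g$. Since the sequence is fixed, it knows $d_g$ and $d_{g+1}$ and can fire the echoes. All other holes are silent. This profile has no critical outcome.

Conversely, let $\sigma$ be winning and fix any bit sequence $\beta$. We build an increasing sequence of plain outcomes by Lemma~\ref{lem:progress}, using (b) for inputs and (a) for required outputs. If $c$ is an input, we supply it at time $1$ of frame $n$ iff $\beta_n=1$, and we supply the echoes. If $c$ is an output, we supply $e$ at time $1$ of \emph{every} frame, before $c$ if $\beta_n=1$ and after $c$ otherwise.

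In these outcomes hole $j$ sees only its own actions $b$ and, in the second case, one $e$ at time $1$ of each frame. By induction on the frames, its history and its moves are independent of $\beta$. So it never resigns, because the permitted time of resignation depends on $\beta_n$. It therefore writes one infinite, locally correct sequence for all $\beta$. Taking a $\beta$ whose first $1$ is at position $g$ shows that this sequence passes the audit of $g$. Lemma~\ref{lem:tiles} gives a tiling.
\end{proof}

\paragraph{Remark} When $c$ is an output, hole $j$ sees every input that the construction uses. The secret is created by the coin, which orders the simultaneous actions $e$ and $c$.

\medskip

Lemma~\ref{lem:strat}, Proposition~\ref{prop:upper} and Lemma~\ref{lem:hidden} give the second case of the classification.

\begin{theorem}
\label{thm:uniform}
On every uniform architecture that is not transparent, decomposability of instances is $\Pi^0_1$-complete. On every uniform architecture it is decidable for bounded instances.
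\end{theorem}

\section{Split Architectures}
\label{sec:split}

When one hole misses an input that another reads, its strategy can serve as an arbitrary relation on the reals, which a short run can test. We first locate the two holes involved.

\begin{lemma}
\label{lem:pattern}
A split architecture has holes $i\ne j$, outputs $a\in O_i$ and $b\in O_j$, and an input $e\in E_i\setminus E_j$, such that one of the following holds:
\begin{itemize}
\item \emph{pipeline pattern:} $a\in I_j$;
\item \emph{relay pattern:} $a\notin I_j$, and there is an input $f\in E_j$.
\end{itemize}
\end{lemma}

\begin{proof}
An edge $i\to j$ with $E_i\not\subseteq E_j$ gives the pipeline pattern. If there is no such edge, the sets $E_j$ grow along edges, so by reachability they are all non-empty. Choose $i$ and $j$ with $E_i\not\subseteq E_j$. There is no edge $i\to j$, and we have the relay pattern.
\end{proof}

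\subsection{Scripts and Clause Systems}

\paragraph{Scripts} A \emph{script} is a non-empty set $G$ of words, invariant under automorphisms, which all have the same sequence of actions and have timestamps below some $N\in\NN$. It defines an instance $\Sp_G$ as follows. The plain traces are the prefixes of the traces $(w,T)$ with $w\in G$. A trace that leaves this set by an input is an error, and one that leaves it by an output is forbidden. A trace that leaves it by a delay is an error if the next action of the script is an input, and is forbidden otherwise.

Conditions (I1)--(I3) are immediate, and $N$ is a horizon. By Lemma~\ref{lem:rep}, $\Sp_G$ is given by a deterministic acyclic TIOA. For a winning profile, Lemma~\ref{lem:progress} yields the following property.

\begin{itemize}
\item[(P)] Let the word $w$ be a plain outcome. Every plain extension of $w$ by an input is an outcome, and $w$ extends to an outcome in $G$.
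\end{itemize}

\paragraph{Clause systems} A \emph{clause} is a sentence
\[
\forall x_1x_2x_3\,\bigl(\gamma(x_1,x_2,x_3)\to\exists y\,(L_0\vee\dots\vee L_r)\bigr),\qquad r\ge0 .
\]
Here $\gamma$ is a quantifier-free formula over $<$ and $=$. Each literal $L_l$ has the form $R(\bar z)$ or $\neg R(\bar z)$, where $R$ is a ternary relation symbol and $\bar z$ is drawn from $x_1,x_2,x_3,y$. We also allow unary and binary symbols, padded by repeating the last argument.

A \emph{solution} of a finite system of clauses interprets the symbols as relations on $\JJ$ so that all clauses hold in $(\JJ,<)$. It is \emph{finitary} if, for some $q\ge2$, the relations are invariant under $q$-automorphisms and all witnesses $y$ can be taken from $\{1/q,\dots,(q-1)/q\}$.

\paragraph{The script of a clause system} Let $\Gamma$ be a system in which some $\gamma$ is satisfiable. Number its clauses, its symbols and the literals of each clause by natural numbers below $p$, and put $M=p+2$. A number $n<p$ and a triple $\bar x\in\JJ^3$ are sent on an action $c$, within the interval $(s,s+M)$, by the \emph{message}
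\[
\langle c,s,n,\bar x\rangle=(c,\,s+n+x_1)\,(c,\,s+p+x_2)\,(c,\,s+p+1+x_3).
\]

Take a clause $n$, a triple $\bar x$ satisfying its formula $\gamma$, a literal $l$ of the clause, and a value $y\in\JJ$. Let $R_\rho$ be the symbol of the literal and $\bar z$ the values of its arguments. Let $\beta=1$ if the literal is positive, and $\beta=0$ otherwise. For every such choice, the script $G_\Gamma$ contains the word
\[
\begin{array}{ll}
\langle e,0,n,\bar x\rangle\;\langle a,M,\rho,\bar z\rangle\;(b,3M+\beta) & \text{(pipeline pattern),}\\[4pt]
\langle e,0,n,\bar x\rangle\;(a,M+l+y)\;\langle f,2M,\rho,\bar z\rangle\;(b,3M+\beta) & \text{(relay pattern).}
\end{array}
\]
These words have seven and eight actions respectively. We write $\Sp_\Gamma$ for the resulting instance.

Informally, the environment \emph{challenges} hole $i$ with an instantiated clause, and hole $i$ selects a literal and a witness. The corresponding atom reaches hole $j$ as a \emph{query}, either directly or through the environment. Hole $j$ must return a truth value that satisfies the clause, although it sees neither the clause nor the sign of the literal.

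\begin{lemma}
\label{lem:clauses}
$\Sp_\Gamma$ is decomposable iff $\Gamma$ has a solution. If $\Gamma$ has a finitary solution, then $\Sp_\Gamma$ is decomposable into deterministic acyclic TIOAs with rational constants.
\end{lemma}

\begin{proof}
Given a solution, choose for each challenge $(n,\bar x)$ a witness $y$ and a true literal. After the challenge, hole $i$ emits the corresponding actions $a$. After a query $(\rho,\bar z)$, hole $j$ plays $(b,3M+\beta)$, where $\beta$ is the truth value of $R_\rho(\bar z)$. All other moves, including those of the other holes, are $\infty$.

Along a plain outcome, no hole plans an output unless the script calls for one. When it does, the owner plans the next action of the word of $G_\Gamma$ given by our choice. So there is no critical outcome.

If the solution is finitary, choose the least witness among the multiples of $1/q$, and then the first true literal. The profile is then $q$-invariant, and the second part of Lemma~\ref{lem:strat} applies.

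Conversely, let $\sigma$ be winning. Declare $R_\rho(\bar z)$ true iff $\sigma_j$ maps the query message for $(\rho,\bar z)$ to $(b,3M+1)$. Take a clause $n$ and a triple $\bar x$ satisfying its $\gamma$. By (P), the challenge $\langle e,0,n,\bar x\rangle$ is an outcome and extends to an outcome $w\in G_\Gamma$. Let $l,y,\rho,\bar z,\beta$ be data giving rise to $w$.

Hole $j$ does not see $e$, and in the relay pattern it does not see $a$. So its history before $b$ is exactly the query for $(\rho,\bar z)$, and its move there is $(b,3M+\beta)$. Thus $R_\rho(\bar z)$ has truth value $\beta$, which means that literal $l$ holds at $(\bar x,y)$.
\end{proof}

\subsection{From Sentences to Clause Systems}

A clause has only three universal variables. This is enough, because a single point of $\JJ$ can name a whole assignment of variables.

\begin{lemma}
\label{lem:encode}
From a first-order sentence $\varphi$ over $<$, $=$ and further relation symbols, one can compute clause systems $\Gamma^{\mathrm{all}}_\varphi$ and $\Gamma^{\mathrm{fin}}_\varphi$ such that:
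\begin{itemize}
\item[(a)] $\Gamma^{\mathrm{all}}_\varphi$ has a solution iff $(\JJ,<)$ expands to a model of $\varphi$.
\item[(b)] $\Gamma^{\mathrm{fin}}_\varphi$ has a solution iff some non-empty finite linear order expands to a model of $\varphi$. In that case it has a finitary solution.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi$ be in negation normal form, with variables $\xi_1,\dots,\xi_v$, where $v\ge1$. In this proof $i$ and $j$ range over $1,\dots,v$, and $\psi,\chi$ range over subformulas. Both systems contain the clauses below. Free variables are universally quantified. An implication whose conclusion is an order formula becomes a clause by moving the negated conclusion into $\gamma$.

\begin{enumerate}
\item $\exists y\,P_i(s,y)$; \ $P_i(s,x)\wedge P_i(s,x')\to x=x'$; \ $P_i(s,x)\to D(x)$.

\item $P_i(s,x)\wedge P_j(s',x)\to Q_{ij}(s,s')$; \ $Q_{ij}(s,s')\wedge P_i(s,x)\to P_j(s',x)$.

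\item $D(x)\to\exists y\,U_i(s,x,y)$; \ $U_i(s,x,s')\to P_i(s',x)$; \\
$U_i(s,x,s')\to Q_{jj}(s,s')$ for $j\ne i$.

\item $\Sat_\varphi(s)$; \ $\Sat_{\psi\vee\chi}(s)\to\Sat_\psi(s)\vee\Sat_\chi(s)$; \\
$\Sat_{\psi\wedge\chi}(s)\to\Sat_\psi(s)$; \ $\Sat_{\psi\wedge\chi}(s)\to\Sat_\chi(s)$.

\item For $\psi=\forall\xi_i\,\chi$: \ $\Sat_\psi(s)\wedge U_i(s,x,s')\to\Sat_\chi(s')$.

\item For $\psi=\exists\xi_i\,\chi$: \ $\Sat_\psi(s)\to\exists y\,W_\psi(s,y)$; \ $W_\psi(s,x)\to D(x)$; \\
$W_\psi(s,x)\wedge U_i(s,x,s')\to\Sat_\chi(s')$.

\item For a literal $\psi(\xi_i,\xi_j)$ over $<$ or $=$: \\
$\Sat_\psi(s)\wedge P_i(s,x)\wedge P_j(s,x')\to\psi(x,x')$.

\item For literals $\psi=R(\xi_{i_1},\dots,\xi_{i_r})$ and $\chi=\neg R(\xi_{j_1},\dots,\xi_{j_r})$, where $R$ is any other symbol of $\varphi$: \\
$\neg\Sat_\psi(s)\vee\neg\Sat_\chi(s')\vee\neg Q_{i_1j_1}(s,s')\vee\dots\vee\neg Q_{i_rj_r}(s,s')$.
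\end{enumerate}

We claim that these clauses have a solution with a given set $D\subseteq\JJ$ iff $D$ is non-empty and $(D,<)$ expands to a model of $\varphi$.

Consider a solution. By~1, $P_i$ is the graph of a map $\pi_i:\JJ\to D$, so each point $s$ names an assignment $\pi(s)\in D^v$. By~2, $Q_{ij}(s,s')$ holds iff $\pi_i(s)=\pi_j(s')$. By~3, for all $s\in\JJ$ and $x\in D$ there is an $s'$ with $U_i(s,x,s')$, and every such $s'$ names $\pi(s)[\xi_i\mapsto x]$.

Interpret $R$ as the set of tuples $(\pi_{i_1}(s),\dots,\pi_{i_r}(s))$ such that $\Sat_\psi(s)$ holds for a literal $\psi=R(\xi_{i_1},\dots,\xi_{i_r})$. By induction on $\psi$, $\Sat_\psi(s)$ implies that $\psi$ holds in $D$ under $\pi(s)$. Positive literals hold by definition, order literals by~7, negative literals by~8, and compound formulas by 4--6. So $\varphi$ holds, by the first clause of~4.

Conversely, given a model on $D$, fix a surjection $\pi:\JJ\to D^v$, and define $P_i$ and $Q_{ij}$ from it as above. Let $U_i(s,x,s')$ say that $\pi(s')=\pi(s)[\xi_i\mapsto x]$, and let $\Sat_\psi(s)$ say that $\psi$ holds under $\pi(s)$. For $\psi=\exists\xi_i\,\chi$, let $W_\psi(s,x)$ say that $x\in D$ and $\chi$ holds under $\pi(s)[\xi_i\mapsto x]$. All clauses hold, which proves the claim.

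The system $\Gamma^{\mathrm{all}}_\varphi$ adds the clause $D(x)$, and (a) follows. The system $\Gamma^{\mathrm{fin}}_\varphi$ adds instead
\[
\begin{array}{ll}
\exists y\,\mathit{Lo}(y), & \mathit{Lo}(x)\wedge D(z)\to x\le z,\\
\exists y\,\mathit{Hi}(y), & \mathit{Hi}(x)\wedge D(z)\to z\le x,\\
\Gap(x,x')\to x<x', & \Gap(x,x')\wedge D(z)\to\neg(x<z<x'),\\
x<z\wedge D(z)\to\exists y\,\Gap(x,y),\quad & z<x\wedge D(z)\to\exists y\,\Gap(y,x).
\end{array}
\]
The first two lines confine $D$ to a compact subinterval of $\JJ$. The last two prevent $D$ from accumulating at any point of $\JJ$ from either side. So $D$ is finite in every solution.

Given a finite model, we may take $D$ to be a set of rationals. Take $\pi$ to be a step function with finitely many rational break points. Put $\mathit{Lo}=\{\min D\}$ and $\mathit{Hi}=\{\max D\}$, and let $\Gap(x,x')$ say that $x<x'$ and $(x,x')\cap D=\emptyset$. Choose $q$ so that the multiples of $1/q$ include $D$, the break points and a point of each step. Every relation is defined by comparing its arguments with each other and with multiples of $1/q$, and every witness can be taken to be such a multiple. So this solution is finitary.
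\end{proof}

\subsection{The Degree of Decomposability}

A \emph{$\Sigma^2_1$ formula} has the form $\exists\mathcal{Y}\subseteq 2^{\NN}\;\Psi$, where $\Psi$ is a formula of second-order arithmetic that may also test membership in $\mathcal{Y}$. A set of natural numbers is $\Sigma^2_1$ if such a formula defines it. The next lemma is folklore, and \ref{app:arith} gives a proof.

\begin{lemma}
\label{lem:arith}
From a $\Sigma^2_1$ sentence $\Phi$ one can compute a relational first-order sentence $\varphi$ such that, provably in ZFC, $\Phi$ holds iff $(\JJ,<)$ expands to a model of $\varphi$.
\end{lemma}

Call an instance \emph{short} if it is acyclic and bounded, and its plain traces have at most eight actions.

\begin{theorem}
\label{thm:split}
On every split architecture, decomposability of instances is $\Sigma^2_1$-complete, and it remains so for short instances. Moreover, there is a short instance that, provably in ZFC, is decomposable iff CH holds. If the architecture has the pipeline pattern, seven actions suffice in both statements.
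\end{theorem}

\begin{proof}
Each entry and each trace can be coded by a subset of $\NN$. A profile is then a subset of $2^\NN$, and being a winning profile is expressed by quantifying over entries and traces. By Lemma~\ref{lem:strat}, decomposability is in $\Sigma^2_1$.

Lemmas~\ref{lem:arith}, \ref{lem:encode}(a) and~\ref{lem:clauses} effectively turn a $\Sigma^2_1$ sentence into a short instance that is decomposable iff the sentence holds. This gives hardness, and the equivalence is proved in ZFC.

By a theorem of Sierpi\'nski~\cite{Sier34}, CH holds iff there is a map $F:\RR\times\NN\to\RR$ such that for all $x,x'$ there is an $n$ with $x=F(x',n)$ or $x'=F(x,n)$. (Section~\ref{sec:example} recalls the argument.) Coding the graph of $F$ as a subset of $2^\NN$ makes this a $\Sigma^2_1$ sentence.
\end{proof}

By the theorems of G\"odel and Cohen~\cite{Jech03}, the decomposability of this instance is independent of ZFC, provided ZFC is consistent.

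The components used above may be far from implementable. Excluding them does not make the problem decidable.

\begin{theorem}
\label{thm:finite}
Fix a split architecture and any class $\mathcal{C}$ of specifications containing those given by deterministic acyclic TIOAs with rational constants. It is undecidable whether a short instance is decomposable into components from $\mathcal{C}$.
\end{theorem}

\begin{proof}
By Trakhtenbrot's theorem~\cite{BGG97}, it is undecidable whether a relational sentence $\varphi$ has a finite model. We may assume that $<$ does not occur in $\varphi$. Let $\Gamma=\Gamma^{\mathrm{fin}}_\varphi$, and apply Lemmas~\ref{lem:encode}(b) and~\ref{lem:clauses}. If $\varphi$ has a finite model, then $\Sp_\Gamma$ is decomposable within $\mathcal{C}$. If it has none, then $\Sp_\Gamma$ is not decomposable at all.
\end{proof}

\section{Anchored Outputs}
\label{sec:anchored}

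In the scripts $G_\Gamma$, the holes introduce just one new phase, namely the witness $y$. We now show that, over bounded time, undecidability needs such a choice.

Call an instance \emph{anchored} for an architecture if, in every plain word, each output of a hole $j$ occurs at an integer distance from time $0$ or from an earlier action in $A_j$. The hole may still choose the output, the anchor and the distance, and the environment may act at arbitrary real times. Since each decision has finitely many options, Ramsey's theorem makes the decisions uniform.

\begin{theorem}
\label{thm:anchored}
On every architecture, decomposability is decidable for bounded anchored instances. For a decomposable one, components can be computed that are deterministic acyclic TIOAs with integer constants.
\end{theorem}

\begin{proof}
Let $N$ be the horizon. Let $\Omega$ be the finite set of orbits, under automorphisms, of the pairs $(j,h)$ with $|h|\le k(N+1)$ and $\last(h)\le N$.

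Let $\sigma$ consist of the used entries of a winning profile. It is winning by Lemma~\ref{lem:progress}(c), and its moves are $\infty$ outside the orbits in $\Omega$. Since the instance is anchored, every finite move $\sigma_j(h)$ has the form $(a,t_l+n)$, where $t_l$ is $0$ or a timestamp of $h$, $n\in\NN$ and $t_l+n\le N$. Call $(a,l,n)$, with $l$ least, the \emph{description} of the move, and let $\infty$ describe itself. There are finitely many descriptions.

Take an orbit in $\Omega$ whose words have $r$ distinct non-zero phases. Each $r$-element subset of $\JJ$ is the set of non-zero phases of exactly one member $(j,h)$ of the orbit. Colour the subset by the description of $\sigma_j(h)$. Applying the infinite Ramsey theorem once per orbit, we obtain an infinite set $Z\subseteq\JJ$ on which each of these colourings is constant.

Let $\sigma'$ use the constant description throughout each orbit in $\Omega$, and $\infty$ elsewhere. Then $\sigma'$ is a $1$-invariant profile whose entries have times at most $N$. It agrees with $\sigma$ on all words whose phases lie in $Z\cup\{0\}$.

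Any trace can be moved by an automorphism so that its phases lie in $Z\cup\{0\}$. A forbidden outcome of $\sigma'$ would thus be moved to a forbidden outcome of $\sigma$. Hence $\sigma'$ is winning.

It therefore suffices to try the finitely many assignments of descriptions to orbits that yield legal moves with times at most $N$ or $\infty$. By Lemma~\ref{lem:horizon}, whether such a candidate is winning is a sentence about $(\RR,<,+,1)$. Lemmas~\ref{lem:strat} and~\ref{lem:rep} turn a winning candidate into TIOAs.
\end{proof}

\section{A Relay Example}
\label{sec:example}

The instance for CH in Theorem~\ref{thm:split} is produced by a general translation. Here is one that can be checked by hand. There are two holes with no wire between them. A \emph{sender} reads $e$ and writes $a$, and a \emph{receiver} reads $f$ and writes $b$. The script consists of the words
\begin{multline*}
(e,x_0)\;(e,1+x_1)\;(a,2+l+u)\;(a,4+v)\\
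(f,5+x_l)\;(f,6+z)\;(b,7+x_{1-l}),
\end{multline*}
where $l\in\{0,1\}$, all of $x_0,x_1,u,v,z$ lie in $\JJ$, and $u<z<v$.

The sender observes two phases. It chooses one of them to be forwarded, and it names a window $(u,v)$. The environment promises to give the receiver the chosen phase and some point $z$ of the window. The receiver must reproduce the \emph{other} phase. So the sender has one exact channel, and one channel whose jitter it can make as small as it likes, though not zero.

\begin{proposition}
The instance defined by this script is decomposable iff CH holds.
\end{proposition}

\begin{proof}
Assume CH and well-order $\JJ$ in type $\omega_1$. For each $x$, list $x$ and its predecessors as $F(x,0),F(x,1),\dots$, allowing repetitions. The sender picks $l$ and $n$ with $x_{1-l}=F(x_l,n)$, and names the window $(\frac1{n+3},\frac1{n+2})$. The receiver recovers $n$ from $z$ and outputs at time $7+F(x_l,n)$. This profile is winning.

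Conversely, take a winning profile. Let $C(x)$ be the set of $x'$ such that the receiver answers $(f,5+x)(f,6+z)$ with $(b,7+x')$ for some rational $z\in\JJ$. This set is countable. Every window contains a rational, so by (P) we have $x_0\in C(x_1)$ or $x_1\in C(x_0)$ for all $x_0,x_1\in\JJ$.

Take $Z\subseteq\JJ$ of size $\aleph_1$. For each $x\in\JJ$ there is an $x'\in Z\setminus C(x)$, and then $x\in C(x')$. So $\JJ$ is covered by $\aleph_1$ countable sets, and CH holds.
\end{proof}

If the receiver could read $e$, it would need only two clocks. The dependence on set theory comes from removing that one wire.

\section{Comparison with Related Work}
\label{sec:related}

The timed theories of~\cite{AHS02,DLLNW10,CKW13} use games to synthesise a single environment or component. Our notions of specification, mirror and refinement, and our game rules, are those of~\cite{CKW13}. To our knowledge, the decomposition problem has not been classified for any of these theories.

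\begin{itemize}
\item \emph{Distributed synthesis.} Our classification is a dense-time counterpart of that of Finkbeiner and Schewe~\cite{FS05}, which builds on~\cite{PR90,KV01}. In asynchronous systems, two unknown processes already give undecidability~\cite{SF06}. These lower bounds use unboundedly long runs. With a finite horizon and finite alphabets, decentralised control is decidable, though hard~\cite{BGIZ02}. Hermanns, Kr\v{c}\'al and Vester~\cite{HKV16} study distributed synthesis in a stochastic continuous-time model, where delays also carry information.

\item \emph{Timed control.} Undecidability is known for partial observation~\cite{BDMP03} and for games with nondeterministic one-clock winning conditions~\cite{LLPP26}. The lower bound of Theorem~\ref{thm:uniform} is closest to these results. It adds that a deterministic specification with a bounded rate suffices, and that one unseen output of a cooperating component is enough. Theorems~\ref{thm:split} and~\ref{thm:finite} bound both time and the number of actions, in contrast to the decidability results over bounded time in~\cite{ORW09,JORW11}.

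\item \emph{Independence.} Finkel~\cite{Finkel11} found properties of automata on infinite words that depend on the model of set theory. Ben-David et al.~\cite{BHMSY19} tied a learning problem to the size of the continuum through compression schemes. Section~\ref{sec:example} uses the same classical combinatorics, which goes back to Sierpi\'nski~\cite{Sier34}.
\end{itemize}

Several of our techniques are adapted from other areas. The coordinator follows the common-information approach to decentralised control~\cite{NMT13}. The audits adapt the encoding of grids by data values~\cite{NSV04} and the simulation of registers by clock phases~\cite{FHL16}.

Testing a clause against a separately queried prover is standard in interactive proofs~\cite{FRS94}, and the link between independent choices and existential second-order logic is due to Enderton and Walkoe~\cite{End70,Wal70}. The use of pairing to reduce the number of variables goes back to Tarski~\cite{TG87}.

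The Ramsey argument follows~\cite{NS95,KKOT15}. The contrast between Theorems~\ref{thm:finite} and~\ref{thm:anchored} parallels that between undecidable homomorphism problems for definable structures~\cite{KLOT16} and decidable locally finite ones~\cite{KKOT15}. Those structures are countable, whereas our lower bounds for split architectures use the completeness of the real line.

\section{Conclusion and Future Work}
\label{sec:concl}

For deterministic, normalised, strongly non-zeno TIOAs, and architectures whose holes are reachable from the external inputs, the decomposition problem is trivial, $\Pi^0_1$-complete or $\Sigma^2_1$-complete. The case can be read off the wiring. Over bounded time the problem is decidable exactly when all holes read the same external inputs, and anchoring the outputs makes it decidable on every architecture.

Our lower bounds use equality guards, and the dependence on CH uses real rather than rational timestamps. We have not classified architectures under bounded measurement error. We have also left aside holes that no external input can reach, and the exact complexity of the two decidable cases.

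\appendix

\section{From Invariant Traces to TIOAs}
\label{app:tioa}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
The plain words form finitely many orbits under $q$-automorphisms. Take one location for each, and a $\bot$ location. A clock $x_0$ is never reset, and a clock $x_l$ is reset by the $l$-th action.

Given the orbit of $w$, the orbit of $w(c,t)$, for $t$ up to the horizon, is determined by $c$ and by comparing the values $x_l=t-t_l$ with the multiples of $1/q$ up to the horizon. These comparisons are the guards. We add a transition for each plain extension, and a transition to the $\bot$ location for each output that gives an error. Beyond the horizon all inputs are errors, and an output is enabled only if it is an error. We use the lemma only for specifications that enable no output at a plain state beyond the horizon, and we include this in the meaning of a horizon. For instances it follows from (I1), and for the components in Lemma~\ref{lem:strat} it follows from the bound on the entries.

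For a plain word $w$, the instants $T$ with $(w,T)$ plain form an interval starting at $\last(w)$. If the interval is unbounded, the location needs no constraint. Otherwise its right endpoint is fixed by every $q$-automorphism that fixes $w$, so it equals $t_l+d$ for some $l$ and some $d\in\frac1q\NN$. All delays beyond the interval have the same status, by extension closure. By invariance, the same $l$, $d$, status and type of endpoint serve for the whole orbit. We add $x_l<d$ or $x_l\le d$, as an invariant if those delays are forbidden and as a co-invariant if they are errors.

By induction on the number of actions, the automaton gives each trace the required status. All the tests in the construction are first-order over $(\RR,<,+,1)$, so it is effective.
\end{proof}

\section{Third-Order Arithmetic in the Unit Interval}
\label{app:arith}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
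We use function symbols, which are replaced by their graphs at the end. The sentence $\varphi$ first says that $+,\cdot,0,1$ form an ordered field with the order $<$. Since $(\JJ,<)$ is order-isomorphic to $\RR$, such operations exist. Since it is Dedekind complete, every such field is isomorphic to $\RR$.

Next, $\varphi$ says that a predicate $\mathit{Nat}$ contains $0$, has no negative element, is closed under adding $1$, and has no element strictly between $n$ and $n+1$ for $n\in\mathit{Nat}$. By the Archimedean property, $\mathit{Nat}$ is the set of natural numbers of the field. The axioms $g(0)=4$ and $g(n+1)=4g(n)$ then give $g(n)=4^{n+1}$ on $\mathit{Nat}$.

Each field element $x$ codes the set
\[
\mathit{set}(x)=\{\,n\in\mathit{Nat} \mid \exists n'\in\mathit{Nat}:\ 2n'+1\le g(n)\,x<2n'+2\,\}.
\]
Every $Y\subseteq\NN$ has a code, namely $\sum_{n\in Y}4^{-n-1}$.

Let $\Phi$ be $\exists\mathcal{Y}\,\Psi$, and take a fresh unary symbol $V$. Translate $\Psi$ by relativising its number quantifiers to $\mathit{Nat}$ and replacing its set quantifiers by quantifiers over codes. Read $\mathit{set}(x)\in\mathcal{Y}$ as $\exists x'\,(V(x')\wedge \mathit{set}(x')=\mathit{set}(x))$. This translation is the last conjunct of $\varphi$. As $V$ ranges over the subsets of the field, the family it codes ranges over all subsets of $2^\NN$. So $(\JJ,<)$ expands to a model of $\varphi$ iff $\Phi$ holds.
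\end{proof}

\end{document}
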